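# Exchange Width and the Fixed-Parameter Complexity of Graphical Economies

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a graphical economy, $n$ consumers trade $k$ goods at local prices along the edges of a network $G$. We ask which networks make $\varepsilon$-equilibria easy to compute for general utility functions. The answer uses a new invariant, the *exchange width* $w_k(G)$: the largest treewidth that can result when every consumer selects its cheapest neighbor under each of $k$ strict price rankings. Let $\Lambda$ be the product of $1/\varepsilon$, the ratio of the largest to the smallest endowment, and a growth constant of the utilities. We prove: (1) on every network, an $\varepsilon$-equilibrium can be found in time $(nk)^{O(nk)}\Lambda^{O(k\,w_{4k}(G))}$; (2) if End-of-Line requires time exponential in its circuit size, then a class of networks admits running time $f(n)\Lambda^{O(1)}$ for every fixed number of goods exactly when each $w_k$ is bounded on the class; (3) for fixed $k$, time polynomial in both $n$ and $\Lambda$ suffices on many dense networks, including those whose missing edges form a graph of bounded degree. For classes that exclude a complete bipartite subgraph, and under the same hypothesis, such polynomial time is possible for every fixed $k$ exactly when treewidth is bounded.

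## 1 Introduction

Arrow and Debreu [1954] showed that competitive equilibria exist under mild conditions. Finding one is PPAD-hard in general (Chen et al. [2009]), but a market with few goods has few prices, and these can be searched (Deng et al. [2002]). This argument depends on each good having a single price.

Kakade, Kearns and Ortiz [2004] removed that premise. In their *graphical economies*, consumers buy only from neighbors and each seller has its own prices, so $k$ goods give rise to $nk$ prices. Their aim was to turn network structure into algorithms, and they succeeded for complete graphs and for trees of bounded degree. These are opposite extremes, and the two algorithms are different. What property do the two cases share, and which other networks have it?

Treewidth, the usual answer for graphical models, cannot explain the complete graph. The reason is that an edge in an economy is only an opportunity to trade. A consumer buys from its cheapest neighbors, so one cheap and well-connected seller makes many edges idle. Kakade et al. observed in an example that the *exchange subgraph*, formed by the edges that carry trade, was much sparser than the network. We show that a worst-case form of this observation classifies all networks.

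Our results are as follows.

- An algorithm for arbitrary networks whose exponent in the accuracy parameter $\Lambda$ is $O(k\,w_{4k}(G))$. Its main ingredient is a combinatorial lemma: all price comparisons and clearing conditions for one good, including ties, can be certified along the edges selected by four strict rankings.
- A lower bound for each individual network. If End-of-Line requires exponential time and $w_k(G)$ is large, then the exponent on $G$ with $6k+1$ goods is at least a fixed positive power of $w_k(G)$. Under this hypothesis we obtain a dichotomy for all classes of networks, with no sparsity or closure condition.
- An algorithm polynomial in $n$ and $\Lambda$, for fixed $k$, given a decomposition of the network into simple cuts. It covers bounded clique-width, and also free trade subject to any bounded-degree pattern of embargoes. On almost all networks it runs in quasi-polynomial time.

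The general dichotomy concerns fixed-parameter tractability, and its algorithm is exponential in $n$. We prove a dichotomy for time polynomial in $n$ only for classes that exclude a complete bipartite subgraph. Our running times are polynomial in the endowment ratio, whereas those of Kakade et al. are polynomial in its logarithm.

## 2 A Brief History of Structural Tractability

Dynamic programming for equilibria on trees goes back to the graphical games of Kearns et al. [2001], and Kakade et al. [2004] brought it to markets. Andrade et al. [2021] added resale to the model and gave an auction algorithm under a gross substitutes condition. Chen and Teng [2011] proved PPAD-hardness with few goods on planar graphs in a different model, where prices are global and the graph describes influence on utilities. We know of no earlier classification of trade networks.

The form of our main theorem comes from constraint satisfaction. Grohe [2007] classified the tractable structures of bounded arity, and Jiang and Safari [2010] obtained an analogue for pure equilibria of graphical games. Marx [2013] classified the hypergraphs that allow fixed-parameter algorithms, using decompositions that depend on the instance. Those lower bounds concern decision problems, in which unwanted constraints can be made trivial. In our problem a solution always exists, and a consumer cannot be told to ignore one of its neighbors.

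We borrow several tools. The hard fixed-point problem follows the path embedding of Hirsch et al. [1989] and its locally decodable form in Rubinstein [2016]. The cut measure in our polynomial-time algorithm is the size of a uniquely restricted matching (Golumbic et al. [2001]), and the resulting width belongs to the framework of Eiben et al. [2022]. That algorithm summarizes cuts by representatives, as in Bui-Xuan et al. [2011], and uses the classical fact that polarity of cones is a valuation (Barvinok [2002]).

## 3 Graphical Economies

Throughout, $G$ is a connected graph on $n\ge2$ consumers, and $N(i)$ consists of $i$ and its neighbors. Consumer $i$ has an endowment $e^i\in\mathbb R_+^k$ and a utility $u_i:\mathbb R_+^k\to\mathbb R_+$. It sells at prices $p^i\in\mathbb R^k_+$ and buys a bundle $x^{ij}\ge0$ from each $j\in N(i)$. Its plan is *affordable* if $\sum_j p^j\cdot x^{ij}$ is at most its wealth $W_i=p^i\cdot e^i$. The plan has utility $u_i(x^i)$, where $x^i=\sum_jx^{ij}$.

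Let $0<\varepsilon\le1/2$. Prices and affordable plans form an *$\varepsilon$-equilibrium* if each consumer gets at least $1-\varepsilon$ times the utility of every affordable plan, and
$$(1-\varepsilon)e^j\le\sum_i x^{ij}\le e^j\quad\text{for every }j.$$

We use the four assumptions of Kakade et al. [2004].

**Assumption I:** Each $u_i$ is continuous and strictly increasing in each good. If $u_i(x')>u_i(x)$, then $u_i>u_i(x)$ on the open segment between $x$ and $x'$.

**Assumption II:** All endowments lie in an interval $[e_-,e_+]$ with $e_->0$. We write $\kappa=e_+/e_-$.

**Assumption III:** For a given $d\ge1$, we have $u_i((1+\gamma)x)\le e^{\gamma d}u_i(x)$ for all $x$ and all $\gamma\ge0$.

**Assumption IV:** Utilities are given by value oracles.

Kakade et al. prove that an exact equilibrium exists, and that in it every purchase is made from a cheapest neighbor. Their Lemma 3 implies that, when all prices sum to one, every equilibrium wealth is at least $W_0=e_-(\kappa nk)^{-n}$.

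We set
$$\Lambda=d\kappa/\varepsilon .$$
Algorithms are deterministic, and we suppress factors polynomial in the bit length of the input numbers. Our algorithms use the oracles only to compare one utility value with a rational multiple of another, which counts as one step. In our hard instances the utilities are explicit and can be evaluated exactly.

A class of networks is *fixed-parameter tractable* if, for every $k$, some algorithm finds $\varepsilon$-equilibria on the class in time $f(n)\Lambda^a$. Both $f$ and $a$ may depend on $k$. The class is *polynomially tractable* if $f$ can always be taken to be a polynomial.

## 4 Exchange Width

Think of a linear order $\pi$ on the consumers as ranking their prices for one good. Let $F_\pi$ be the subgraph of $G$ that joins each $i$ to the $\pi$-first member $j$ of $N(i)$, whenever $j\ne i$. We say that $i$ *chooses* $j$.

**Definition 1.** *The exchange width of $G$ for $k$ goods is*
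$$w_k(G)=\max_{\pi_1,\dots,\pi_k}\ \operatorname{treewidth}(F_{\pi_1}\cup\dots\cup F_{\pi_k}).$$

An instance of *End-of-Line* consists of two Boolean circuits, succ and pred, acting on bit strings. There is an edge $u\to v$ if $u\neq v$, $\mathrm{succ}(u)=v$ and $\mathrm{pred}(v)=u$. The string $0$ has an outgoing edge and no incoming edge. The task is to find another string that has one kind of edge but not the other. The size $S$ is the total number of inputs and fan-in-two gates.

**Hypothesis E:** For some $c_0>0$, End-of-Line cannot be solved in time $O(2^{c_0S})$.

This is a strong form of the exponential time hypothesis for PPAD. The version of Babichenko et al. [2016] permits polylogarithmic losses in the exponent.

**Theorem 1.** *(Dichotomy) Under Hypothesis E, a class $\mathcal G$ of networks is fixed-parameter tractable if and only if $\sup_{G\in\mathcal G}w_k(G)<\infty$ for every $k$.*

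We first look at some networks that meet this condition.

### 4.1 Networks of Small Exchange Width

Exchange width is at most treewidth, so it is $1$ on trees. On a complete graph each $F_\pi$ is a star, so $w_k\le k$.

A *staircase* is a sequence of pairs $(i_1,j_1),\dots,(i_m,j_m)$ with
$$j_a\in N(i_a)\ \text{ for all }a,\qquad j_a\notin N(i_b)\ \text{ for }a<b .$$
Subsequences of staircases are staircases. So is the sequence obtained by reversing the list and swapping each pair. Edges of $F_\pi$ with distinct chosen vertices form a staircase when sorted by those vertices.

**Sparse embargoes.** Suppose the complement of $G$ has no $K_{r,r}$ subgraph. Then every staircase is shorter than $2r$, since otherwise $j_1,\dots,j_r$ and $i_{r+1},\dots,i_{2r}$ would form such a subgraph. Each $F_\pi$ thus has fewer than $2r$ chosen vertices, and $w_k(G)<2rk$. The embargoes may form a grid or an expander, so clique-width can be unbounded.

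**Simple cuts.** A *decomposition* is a rooted binary tree whose leaves are the consumers. We identify each tree node with the set $A$ of leaves below it. A staircase *crosses* $A$ if all $i_a$ lie on one side of the cut and all $j_a$ on the other. The *staircase width* $\tau$ of the decomposition is the greatest length of a staircase crossing one of its sets.

In a union of $k$ graphs $F_\pi$, the edges across each cut are covered by $2k\tau$ vertices. Treewidth is at most three times the largest matching across a cut of a decomposition (Vatshelle [2012]), so $w_k(G)\le6k\tau$.

**Networks with no good decomposition.** Section 8.4 gives a class on which every $w_k$ is bounded but the best staircase width is not. Theorem 1 therefore reaches beyond the previous examples.

### 4.2 Proof of the Dichotomy

The next three theorems are unconditional. We prove them in Sections 5 and 6.

**Theorem 2.** *(Arbitrary Networks) Under Assumptions I–IV, an $\varepsilon$-equilibrium can be computed in time $(nk)^{O(nk)}\Lambda^{O(k\,w_{4k}(G))}$.*

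**Theorem 3.** *(Hardness) There are absolute constants $c,C>0$ with the following property. Fix $G$, $k$ and $a\ge1$. Suppose that $\varepsilon$-equilibria of economies on $G$ with $6k+1$ goods, satisfying Assumptions I–IV, can be computed in time $O(\Lambda^a)$. Then End-of-Line can be solved in time $O\big(2^{CaS/w_k(G)^c}\big)$.*

**Theorem 4.** *(Polynomial Time) Under Assumptions I–IV, given a decomposition of staircase width $\tau$, an $\varepsilon$-equilibrium can be computed in time $(nk\Lambda)^{O(k\tau)}$.*

*Proof of Theorem 1.* If every $w_k$ is bounded, apply Theorem 2. Conversely, suppose the class is tractable and $w_k$ is unbounded. Let $a\ge1$ be the exponent for $6k+1$ goods. Theorem 3, applied to one network of sufficiently large width, contradicts Hypothesis E. □

Theorem 4 applies to sparse embargoes with any decomposition. With probability tending to one, the complement of a uniformly random graph has no $K_{r,r}$ for $r=\lceil3\log_2n\rceil$. Almost all networks therefore admit time $(nk\Lambda)^{O(k\log n)}$.

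For bounded clique-width, a decomposition whose cuts have bounded rank over $\mathbb F_2$ can be found in polynomial time (Oum and Seymour [2006]). A crossing staircase is a nonsingular triangular submatrix, so these classes are polynomially tractable. They include all classes of bounded treewidth (Courcelle and Olariu [2000]).

**Corollary 1.** *(Sparse Networks) Assume Hypothesis E, and suppose that for some $r$ no member of $\mathcal G$ has a $K_{r,r}$ subgraph. Then $\mathcal G$ is polynomially tractable if and only if it has bounded treewidth.*

*Proof.* By Theorem 1 and the remarks above, it remains to show that unbounded treewidth makes some $w_k$ unbounded.

An induced forest of stars lies in $F_\pi$ whenever $\pi$ lists its centers first. A *star coloring* is a proper coloring in which every two colors induce a forest of stars. Hence an induced subgraph with a star coloring in $q$ colors has treewidth at most $w_{q^2}(G)$.

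Graphs of maximum degree three have star colorings in ten colors: give distinct colors to vertices within distance two. So if the members of $\mathcal G$ contain induced subdivisions of all such graphs, then $w_{100}$ is unbounded. Otherwise $\mathcal G$ excludes a complete bipartite subgraph and all induced subdivisions of some graph. Such a class has bounded expansion (Dvořák [2018], Theorem 3), and hence has star colorings with a bounded number $q$ of colors (Nešetřil and Ossona de Mendez [2012]). Then $w_{q^2}$ equals treewidth on $\mathcal G$. □

## 5 Algorithms for Computing Equilibria

### 5.1 Equilibria on a Grid

We first separate the preferences from the network. Let $B$ be the digraph with a buyer node $b_i$ and a seller node $s_i$ for each consumer, and an arc $b_i\to s_j$ whenever $j\in N(i)$. It is connected and acyclic, with $2n$ nodes and at most $n^2$ arcs.

Let $P$ and $Q$ be real functions on the nodes of a digraph. The pair $(P,Q)$ is *consistent* if

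- $P(a)\le P(b)$ for every arc $a\to b$, and
- $Q$ is the net outflow of a nonnegative flow supported on *tight* arcs, those with $P(a)=P(b)$.

Put $\eta=1/\lceil20d/\varepsilon\rceil$, $p_0=\eta W_0/(nke_+)$ and $\sigma=\eta e_-/n$. The price grid is $p_0,p_0(1+\eta),p_0(1+\eta)^2,\dots$, up to the first value that is at least $1$. The quantity grid consists of the multiples of $\sigma$ in $[0,ne_+]$. Both grids have size at most $R=(nk\Lambda)^{O(1)}$.

A *label* for consumer $i$ consists of four grid vectors: buying prices $q$, selling prices $p$, consumption $x$ and sales $s$. With $W=p\cdot e^i$, let $U^+$ be the largest value of $u_i$ over the bundles
$$y_h=\frac{a_h\eta W}{kq_h},\qquad a_h\in\mathbb Z_{\ge0},\qquad\sum_ha_h\le k/\eta+k.$$
The label is *admissible* if
$$q\cdot x\le W,\qquad(1-\varepsilon)e^i\le s\le e^i,\qquad u_i(x)\ge(1-\varepsilon)U^+.$$
The admissible labels can be listed in time $(nk\Lambda)^{O(k)}$.

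A labeling of all consumers defines an integer pair $(P,Q)$ on $B$ for each good $h$. Here $P(b_i)$ and $P(s_i)$ are the grid indices of $q^i_h$ and $p^i_h$, while $Q(b_i)=x^i_h/\sigma$ and $Q(s_i)=-s^i_h/\sigma$. The labeling is *valid* if all labels are admissible and all $k$ pairs are consistent.

**Lemma 1.** *(Discretization) A valid labeling exists. Any valid labeling, together with flows witnessing consistency, gives an $\varepsilon$-equilibrium.*

The proof adapts the rounding argument of Kakade et al. and appears in Section 8.1. A maximum flow computation tests consistency and finds the flows.

### 5.2 Four Orders Suffice

Exchange width is defined by strict rankings and involves only the edges chosen. An algorithm must also divide demand among tied sellers, and check that no unused edge offers a better price. We now reduce both tasks to four strict rankings.

A partition of the nodes of $B$ is a *face* if its parts are connected, ignoring directions, and contracting them leaves an acyclic digraph after loops are discarded. A *chain* is a family of faces totally ordered by refinement. The *shadow* of a subgraph of $B$ has an edge $ij$ for each of its arcs $b_i\to s_j$ with $i\ne j$.

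**Lemma 2.** *(Four Orders) For every chain of faces, $B$ has a spanning tree $T$ such that every part of every face is connected in $T$, and the shadow of $T$ lies in a union of four graphs $F_\pi$.*

*Proof.* Call an arc of an acyclic digraph a *cover* if no longer directed path joins its ends. A cover exists whenever an arc does, and contracting a cover preserves acyclicity.

Add the finest and coarsest partitions to the chain. Inside each part of a face, merge the parts of the next finer face two at a time by contracting covers. This produces a binary hierarchy of sets that includes all the given parts. Each non-singleton set $X$ has children $X^-$ and $X^+$, with an arc from $X^-$ to $X^+$ and none in the other direction. Place $X^-$ to the left of $X^+$. Every set of the hierarchy is now an interval, and every arc points to the right.

*Representatives and colors.* Working downward, give each set a representative node and one of two colors. The root is treated arbitrarily. The child of $X$ containing its representative inherits both the representative and the color. The other child is called *new* and receives the opposite color. If $X^-$ is new, its representative is its rightmost node with an arc to $X^+$. If $X^+$ is new, its representative is its leftmost node with an arc from $X^-$.

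*Groups.* Fix a color. Working upward, we partition each set $X$ into ordered lists, called groups, whose contraction in $B[X]$ is acyclic. A singleton is its own group. If $X$ has the other color, we take the groups of its two children unchanged. This preserves acyclicity because no arc goes from $X^+$ to $X^-$.

Suppose $X$ has the fixed color and its new child is $X^-$, with representative $v$. All sets from $X^-$ down to $\{v\}$ have the other color. Hence $\{v\}$ is a group of $X^-$, and every other group of $X^-$ lies wholly to the left or wholly to the right of $v$. Only groups on the right are reachable from $v$. By the choice of $v$, none of them has an arc to $X^+$.

Among the groups of $X^+$ receiving an arc from $v$, let $Z$ be the first in a topological order. By the previous paragraph, $\{v\}\to Z$ is a cover. Append $v$ to the list $Z$, and put into $T$ the arc between $v$ and its earliest neighbor in $Z$. If the new child is $X^+$, use the mirror image of this construction.

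After both colors have been treated, $T$ has exactly one edge between the children of each set. It is therefore a spanning tree in which every set of the hierarchy is connected.

*The orders.* For one color, sort the final groups topologically. Order the seller nodes by group, and within a group by list position. All neighbors of a buyer node lie in its own group or in later groups, and lists grow only at their ends. So each appended buyer was joined to its first neighbor in this order.

Next order the buyer nodes by the reverse order of groups, and within a group by list position. In the same way, each appended seller was joined to its first neighbor in this order. Since $j\in N(i)$ if and only if $i\in N(j)$, each of these two orders on consumers gives a graph $F_\pi$ containing the corresponding shadow edges. The two colors need four orders in total. □

Let $T$ be a spanning tree of $B$, and suppose $Q$ sums to zero. For an arc $e=a\to b$ of $T$, put $\Delta_e=P(b)-P(a)$. Let $g_e$ be the sum of $Q$ over the component of $T-e$ containing $a$. Thus $g$ is the unique signed flow on $T$ with net outflow $Q$. We call the numbers $\Delta_e,g_e$ the *$T$-coordinates* of $(P,Q)$. Set $\zeta=1/(4n^3)$.

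**Lemma 3.** *(Robust Tree) Let $(P,Q)$ be consistent on $B$. There is a spanning tree $T$, with shadow in a union of four graphs $F_\pi$, for which the following holds. If $Q'$ sums to zero, and each $T$-coordinate of $(P',Q')$ has relative error at most $\zeta$ from that of $(P,Q)$, then $(P',Q')$ is consistent.*

*Proof.* Fix a flow witnessing consistency. The *slack* of an arc $a\to b$ is $P(b)-P(a)$. For $\theta\ge0$, define two partitions into strongly connected components:

- $\mathcal C_\theta$, after adding to $B$ the reversal of every arc of slack at most $\theta$;
- $\mathcal D_\theta$, after adding to $B$ the reversal of every arc of flow greater than $\theta$.

All these partitions are faces. Flow uses only tight arcs, so $\mathcal D_0$ refines $\mathcal C_0$, and together they form a chain. Take $T$ from Lemma 2.

*Prices.* Let $a\to b$ have slack $\theta$. Its ends lie in one part of $\mathcal C_\theta$. Any node of that part reaches any other in fewer than $2n$ steps, each lowering $P$ by at most $\theta$. So $P$ varies by at most $2n\theta$ on the part. The $T$-path from $a$ to $b$ stays in the part, so replacing $P$ by $P'$ changes the slack by at most $2n\cdot\zeta\cdot2n\theta\le\theta$. Slacks remain nonnegative, and tight arcs remain tight.

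*Quantities.* By the flow theorem of Gale [1957], it suffices to prove $Q'(U)\le0$ for every set $U$ that no $P$-tight arc leaves. Let $\theta$ be the largest flow on an arc entering $U$, or zero if there is no such arc. No flow leaves $U$, so $Q(U)\le-\theta$.

In the digraph defining $\mathcal D_\theta$, the function $P$ never decreases along an arc. Its cycles therefore use only tight arcs and added reversals. Neither kind leaves $U$, so $U$ is a union of parts of $\mathcal D_\theta$.

Let $e$ be an edge of $T$ with exactly one end in $U$. Its ends lie in different parts, and all parts are connected in $T$. Each side of $T-e$ is thus a union of parts. Every arc between different parts carries flow at most $\theta$, which gives $|g_e|\le n^2\theta$. Since $Q(U)$ is a signed sum of these $g_e$,
$$Q'(U)\le Q(U)+2n\cdot\zeta n^2\theta\le0.\qquad\square$$

### 5.3 An Algorithm for Arbitrary Networks

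*Proof of Theorem 2.* Divide the integers into the classes $\{0\}$ and $\pm[(1+\zeta)^a,(1+\zeta)^{a+1})$ for $a=0,1,\dots$. Coordinates of labelings have absolute value at most $nR$, so only $O(n^3\log(nR))$ classes matter.

Compute $w=w_{4k}(G)$ by exhaustive search. Enumerate all choices of one spanning tree of $B$ per good whose combined shadow has treewidth at most $w$. For each choice, enumerate all assignments of classes to the fewer than $4nk$ coordinates.

For each guess, we look for admissible labels whose coordinates lie in the guessed classes. This is a dynamic program over an optimal tree decomposition of the combined shadow, in which each edge of each spanning tree is introduced once. A state holds the labels of the consumers in the bag. It also holds, for each of their nodes and each good, the net outflow along edges introduced so far.

When an edge is introduced, we check $\Delta_e$ and choose $g_e$ in its class. When branches join, we add outflows. When a consumer leaves the bag, we check that its outflows equal its values of $Q$. These equations also force $Q$ to sum to zero. The time is $(nk\Lambda)^{O(kw)}$.

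If the program returns a labeling, we test it for validity and stop if it passes. By Lemmas 1 and 3, there is a guess for which a labeling exists and *every* labeling the program might return is valid. So the algorithm succeeds.

There are $(n\log R)^{O(nk)}$ guesses. The inequalities $(\ln R)^m\le m!\,R$ and $1\le w\le n$ give the stated time. □

### 5.4 Polynomial Time by Signed Counting

With a decomposition in hand we can avoid guessing. Price comparisons across a simple cut have a short summary, but it is less clear how to summarize feasible trades. The next lemma derives the trades from the prices. Brackets denote indicators, and $C_D$ is the cone of functions that are nondecreasing along the arcs of $D$.

**Lemma 4.** *(Lifting) Suppose finitely many digraphs on one node set satisfy $\sum_Dc_D[P\in C_D]=0$ for all real $P$. Then $\sum_Dc_D[(P,Q)\text{ is consistent on }D]=0$ for all $P,Q$.*

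*Proof.* Fix $P$, and let $D_P$ consist of the tight arcs of $D$. Evaluating the identity at $P+\theta P'$ for small $\theta>0$ gives
$$\sum_{D:\,P\in C_D}c_D[P'\in C_{D_P}]=0\quad\text{for all }P'.$$
A linear relation among indicators of closed convex cones also holds among the indicators of their polars (Barvinok [2002], Chapter IV). The polar of $C_{D_P}$ is generated by the vectors $\mathbf 1_a-\mathbf 1_b$ for tight arcs $a\to b$. It is exactly the set of net outflows of nonnegative flows on $D_P$. □

*Proof of Theorem 4.* Consider one good. Let $\prec$ sort the nodes by $P$, breaking ties by a fixed order with buyers before sellers. Then $P\in C_B$ exactly when every arc increases in $\prec$.

*Histories.* A history assigns an ordered bag of nodes to each set $A$ of the decomposition, from the leaves upward. The bag of leaf $i$ contains $b_i$ and $s_i$. From the bag of $A$ we *keep*

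- each seller that is the first neighbor, within the bag, of some buyer outside $A$;
- each buyer that is the last neighbor, within the bag, of some seller outside $A$.

The bag of a parent is an interleaving of the lists kept by its children. In every bag, all arcs between its members must point forward. The kept sellers and their witnesses form a crossing staircase, as do the kept buyers and theirs. So at most $2\tau$ nodes are kept, and none at the root.

At most one history agrees with $\prec$ in every bag, and one certainly does if $P\in C_B$. Conversely, suppose one does. By induction, each set keeps its first neighbor of every outside buyer and its last neighbor of every outside seller.

Suppose some arc $b_i\to s_j$ has $s_j\prec b_i$. The leaf bags show that $i\ne j$, so $i$ and $j$ lie in different children of some set. Replace $s_j$ by the first neighbor of $b_i$ in the child containing $j$. Then replace $b_i$ by the last neighbor of that seller in the other child. The new arc still points backward and has both ends in the parent's bag, a contradiction. Hence $[P\in C_B]$ equals the number of agreeing histories.

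*Expansion into forests.* Fix a history. In each bag, delete the nodes that are not kept, one at a time in a fixed order. Every node is deleted exactly once. Let $x^-$ and $x^+$ be the nodes just before and after $x$ in the list when it is deleted, using $-\infty$ and $+\infty$ at the ends. Then
$$[\text{the history agrees with }\prec]=\prod_x\big([x\prec x^+]-[x\prec x^-]\big).$$
To see this, reinsert the nodes from the root downward. As long as the current list is sorted, the factor for $x$ is $1$ if inserting $x$ leaves it sorted and $0$ otherwise.

Depending on the tie-breaking order, $[x\prec y]$ equals $[P(x)\le P(y)]$ or $1-[P(y)\le P(x)]$. Each factor is thus a signed sum of at most four terms. A term is either $1$ or a weak inequality between $x$ and a node deleted later, which we call its parent. Expanding all products gives
$$[P\in C_B]=\sum_D\pm[P\in C_D],$$
where each $D$ is an oriented forest. By Lemma 4, the same signed sum expresses consistency on $B$ through consistency on these forests.

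*Evaluation.* Consistency on a forest is a local test. Let $g(x)$ be $Q(x)$ plus the values $g$ of the children of $x$. If $x$ has no parent, we need $g(x)=0$. If it has an arc to its parent $y$, we need $P(x)\le P(y)$ and $g(x)\ge0$, with equality in at least one. For an arc from $y$ to $x$, both inequalities reverse.

We sum over admissible labels, histories and terms for all $k$ goods together. The state at $A$ holds, for each good, the kept list, its values of $P$, and its partial values of $g$. The table records the signed number of choices below $A$ that produce the state and pass all tests so far. When a node is deleted, we choose its term, apply the test, and add its value of $g$ to that of its parent, if it has one.

There are $(nR)^{O(k\tau)}$ states and transitions, and the counts have polynomial bit length. The entry at the root is exactly the number of valid labelings, which is positive by Lemma 1. We find one by fixing labels one consumer at a time, always keeping the count positive. □

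## 6 Hardness on Every Wide Network

We first turn End-of-Line into a bounded number of equations involving large tables. We then express those equations as budget constraints.

### 6.1 Sum Networks

A *sum network of complexity $L$* is a digraph with a continuous piecewise linear function $f_e:\mathbb R\to\mathbb R$ on each arc. Each function has at most $L$ pieces, values and slopes in $[-L,L]$, and rational data of $O(\log L)$ bits per piece. A *solution* assigns reals $z_v$ to the nodes so that
$$\Big|z_v-\sum_{e=u\to v}f_e(z_u)\Big|\le1/L\quad\text{for all }v.$$
The network is *passive* if $|f_e|\le1/4$ for every arc and, at every node $v$, the function $z-\sum_{e\text{ out of }v}f_e(z)$ has all slopes in $[1/2,1]$.

**Lemma 5.** *(Planar Equations) For every $t\ge1$ there is a planar graph $\Gamma_t$, of maximum degree three and size $(2t)^{O(1)}$, with the following property. Fix a subdivision $\Gamma$ of $\Gamma_t$. An End-of-Line instance of size $S$ can be transformed into a passive sum network on an orientation of $\Gamma$, every solution of which yields a solution of the instance. The complexity and construction time are $O(2^{C_1S/t})$, where $C_1$ is absolute and the leading constant depends on $\Gamma$.*

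The proof is in Sections 8.2 and 8.3.

### 6.2 From Equations to Budgets

**Lemma 6.** *(Simulation) Fix $G$, $k$ and a subgraph $\Gamma\subseteq F_{\pi_1}\cup\dots\cup F_{\pi_k}$ of maximum degree three. From a passive sum network of complexity $L$ on an orientation of $\Gamma$, one can construct an economy on $G$ with $6k+1$ goods, and an accuracy $\varepsilon$, such that Assumptions I–IV hold and $\Lambda=O(L^4)$. Every $\varepsilon$-equilibrium yields a solution of the network. Construction, utility evaluation and decoding take time polynomial in $L$ and in the lengths of the numbers involved.*

*Proof.* Constants in this proof may depend on $G$ and $k$. Let $\delta$ be a sufficiently small rational constant multiple of $1/L$, and put $\varepsilon=\delta^2$.

*Goods.* Assign each edge of $\Gamma$ to one of the $k$ orders that selects it. Split each order's edges into three classes, each with distinct chosen vertices. Split again according to whether the arc points toward the chosen vertex or away from it. By Section 4.1, we obtain $6k$ staircases of (tail, head) pairs, some possibly empty. Let $r_e\in\{1,\dots,n\}$ be the position of arc $e$ in its staircase.

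There is one good per staircase, and one further good called money. Put $A=n+1$ and $Y=n(4A+2)$. Everyone owns $Y$ units of money. The head of each arc owns one unit of that arc's good. All remaining endowments equal $\varepsilon$, and we call them *small*.

*Utilities.* Let $o_v\le3$ be the out-degree of consumer $v$, and define
$$\mu_v(z)=Y+Ao_v+\sum_{e\text{ into }v}r_e+z-\sum_{e\text{ out of }v}\big(r_e+f_e(z)\big).$$
By passivity, $\mu_v$ has a $2$-Lipschitz inverse. For $e$ leaving $v$, put $\psi_e(U)=r_e+f_e(\mu_v^{-1}(U))$.

For money $y$, other goods $x$, and a parameter $U$, let
$$H_v(y,x;U)=y+\sum_h\phi_{vh}(x_h;U).$$
If $v$ is the tail of an arc $e$ in staircase $h$, then $\phi_{vh}$ is continuous and vanishes at zero. Its slope is $A$ up to $1-\delta$, then $\psi_e(U)$ up to $1+\delta$, and $\varepsilon$ thereafter. Otherwise $\phi_{vh}(x_h;U)=\varepsilon x_h$.

The function $H_v$ is concave and strictly increasing in the bundle. Its Lipschitz constant in $U$ is at most $12\delta L\le1/2$. We define $u_v(y,x)$ as the unique solution of
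$$U=H_v(y,x;U).$$
This is a piecewise linear equation with $O(L)$ pieces, so it can be solved exactly.

The utility is nonnegative, continuous and strictly increasing. It exceeds $U$ exactly when $H_v(y,x;U)>U$, so concavity of $H_v$ gives Assumption I. If scaling a bundle by $1+\gamma$ raises its utility from $U$ to $U'$, then $U'\le(1+\gamma)U+(U'-U)/2$. So Assumption III holds with $d=2$, and $\Lambda=2Y/\varepsilon^2=O(L^4)$.

Now take an $\varepsilon$-equilibrium, and let $U_v=O(1)$ be the utility attained by $v$. All prices are positive, since a free good would offer unbounded utility. An affordable bundle has utility $U'\le U_v+O(\varepsilon)$, so its value under $H_v(\cdot\,;U_v)$ is at most $U'+|U'-U_v|/2\le U_v+O(\varepsilon)$. Thus the plan of $v$ maximizes $H_v(\cdot\,;U_v)$ up to $O(\varepsilon)$.

*Money has nearly one price.* Let $y_v$ be the money consumed by $v$, and $q_v$ the lowest price of money in $N(v)$. The other goods in its plan contribute at most $4A$ to $H_v$. Comparing with the plan that buys only money gives
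$$y_v\ge W_v/q_v-4A-O(\varepsilon)\ge Y-4A-O(\varepsilon).$$
In particular $W_v=O(q_v)$. Also, $v$ overpays for its money by only $O(\varepsilon q_v)$ in total.

Suppose two consecutive money prices, in sorted order, have ratio at least $1+C_2\varepsilon$ for a large constant $C_2$. Let $Z$ be the set of sellers below this gap. Each consumer in or adjacent to $Z$ buys at most $1/2$ unit of money outside $Z$. By connectivity there are at least $|Z|+1$ such consumers, so
$$(|Z|+1)(Y-4A-1)\le|Z|Y.$$
This implies $Y\le n(4A+1)$, which is false. After scaling, all money prices are therefore $1+O(\varepsilon)$ and all wealths are $O(1)$.

Since $y_v\ge2$, a consumer can finance a small change of plan by adjusting its money consumption. This gives the following rule.

> $(*)$ If $v$ changes its other purchases at an additional cost $c\le1$, possibly negative, then $\sum_h\phi_{vh}(\cdot\,;U_v)$ rises by at most $c+O(\varepsilon)$.

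*Trade follows the arcs.* Fix a staircase $(i_1,j_1),\dots,(i_m,j_m)$ and its good. Let $p_a$ be the price charged by $j_a$, and $x_a$ the amount bought by $i_a$. Let $\psi_a$ be the value of the $a$th arc's function $\psi$ at $U_{i_a}$, so that $|\psi_a-a|\le1/4$. We show by downward induction that
$$x_a\le1+O(\varepsilon),\qquad p_a\ge\psi_a-O(\delta).$$

Consumer $i_a$ cannot buy from earlier heads. By induction, later heads charge at least $\psi_a+1/3$. Any excess of $x_a$ over $1+n\varepsilon$ must come from later heads, and canceling it loses at most $\psi_a$ per unit. By $(*)$ the excess is $O(\varepsilon)$. If $p_a<\psi_a$, then buying $\delta/2$ more from $j_a$ gains at least $\psi_a\delta/2$. So $(*)$ gives $p_a\ge\psi_a-O(\varepsilon/\delta)$, which completes the induction.

All heads therefore charge at least $1/2$. Consumers other than the tails value this good at $\varepsilon$ per unit, so they buy only $O(\varepsilon)$ from the heads. The heads sell at least $m(1-\varepsilon)$ in total, and hence $x_a=1+O(\varepsilon)$ for every $a$.

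Consumer $i_a$ can now cancel any amount up to $\delta/2$ at a loss of exactly $\psi_a$ per unit. Applied to its purchases from later heads, $(*)$ shows that these total $O(\varepsilon)$. It therefore buys $1-O(\varepsilon)$ from $j_a$. Canceling $\delta/2$ of that purchase gives $p_a\le\psi_a+O(\delta)$.

*Budgets solve the equations.* Define $z_v=\mu_v^{-1}(U_v)$. The price paid along an arc $e=u\to v$ is
$$p_e=r_e+f_e(z_u)+O(\delta).$$
Every other non-money purchase has size $O(\varepsilon)$, and so by $(*)$ has cost $O(\varepsilon)$. Each small endowment is at least half sold, so it is worth $O(\varepsilon)$. Unspent wealth is also $O(\varepsilon)$, since it could buy money. The budget of $v$ now reads
$$y_v+\sum_{e\text{ out of }v}p_e=Y+\sum_{e\text{ into }v}p_e+O(\varepsilon).$$
Moreover $\mu_v(z_v)=U_v=y_v+Ao_v+O(\delta)$. Substituting into the definition of $\mu_v$ gives
$$z_v=\sum_{e=u\to v}f_e(z_u)+O(\delta).$$
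By the choice of $\delta$, the error is at most $1/L$. □

*Proof of Theorem 3.* Let $w=w_k(G)$. If $w$ is below an absolute constant, exhaustive search gives the claim. Otherwise take a union of $k$ graphs $F_\pi$ with treewidth $w$. It has a grid minor of side $w^{\Omega(1)}$ (Chekuri and Chuzhoy [2016]).

Every planar graph is a minor of a grid whose side is linear in its size (Robertson et al. [1994]), and a minor of maximum degree three occurs as a subdivision. The union therefore contains a subdivision $\Gamma$ of $\Gamma_t$ with $t=w^{\Omega(1)}$. Apply Lemmas 5 and 6 and run the assumed algorithm, answering its oracle calls ourselves. The total time is $2^{O(aS/t)}$, up to a factor independent of $S$. □

## 7 Open Problems

**Polynomial Time on Dense Networks.** If every $w_k$ is bounded on a class, is the class polynomially tractable? Theorem 4 and Corollary 1 settle many cases. The example in Section 8.4 shows that a single decomposition of small staircase width need not exist.

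**The Exact Exponent.** Our upper bound uses $4k$ orders, and our lower bound uses $6k+1$ goods. The two also differ by a polynomial in the width. Closing these gaps would give a classification for each number of goods separately.

**Learning.** Theorem 3 applies to any deterministic price adjustment process whose steps can be simulated efficiently. Under Hypothesis E, wide networks therefore obstruct uniformly fast learning of equilibria. We do not know whether small exchange width permits a natural local process that converges quickly.

## References

G. Andrade, R. Frongillo, E. Gorokhovsky, and S. Srinivasan. Graphical economies with resale. arXiv:2106.14397, 2021.

K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 22, 1954.

Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? In *ITCS*, 2016.

A. Barvinok. *A Course in Convexity*. American Mathematical Society, 2002.

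B.-M. Bui-Xuan, J. A. Telle, and M. Vatshelle. Boolean-width of graphs. *Theoretical Computer Science*, 412, 2011.

C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *Journal of the ACM*, 63, 2016.

X. Chen, D. Dai, Y. Du, and S.-H. Teng. Settling the complexity of Arrow-Debreu equilibria in markets with additively separable utilities. In *FOCS*, 2009.

X. Chen and S.-H. Teng. A complexity view of markets with social influence. In *Innovations in Computer Science*, 2011.

B. Courcelle and S. Olariu. Upper bounds to the clique width of graphs. *Discrete Applied Mathematics*, 101, 2000.

X. Deng, C. Papadimitriou, and S. Safra. On the complexity of equilibria. In *STOC*, 2002.

Z. Dvořák. Induced subdivisions and bounded expansion. *European Journal of Combinatorics*, 69, 2018.

E. Eiben, R. Ganian, T. Hamm, L. Jaffke, and O. Kwon. A unifying framework for characterizing and computing width measures. In *ITCS*, 2022.

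D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7, 1957.

M. Golumbic, T. Hirst, and M. Lewenstein. Uniquely restricted matchings. *Algorithmica*, 31, 2001.

M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 54, 2007.

M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5, 1989.

A. X. Jiang and M. Safari. Pure Nash equilibria: Complete characterization of hard and easy graphical games. In *AAMAS*, 2010.

S. Kakade, M. Kearns, and L. Ortiz. Graphical economics. In *COLT*, 2004.

M. Kearns, M. Littman, and S. Singh. Graphical models for game theory. In *UAI*, 2001.

D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *Journal of the ACM*, 60, 2013.

J. Nešetřil and P. Ossona de Mendez. *Sparsity*. Springer, 2012.

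S. Oum and P. Seymour. Approximating clique-width and branch-width. *Journal of Combinatorial Theory B*, 96, 2006.

N. Robertson, P. Seymour, and R. Thomas. Quickly excluding a planar graph. *Journal of Combinatorial Theory B*, 62, 1994.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

M. Vatshelle. *New Width Parameters of Graphs*. PhD thesis, University of Bergen, 2012.

## 8 Appendix: Remaining Proofs

### 8.1 Proof of Lemma 1

Let $\mathrm{OPT}$ be the best utility at prices $q$ and wealth $W$. Every affordable bundle is dominated by one of the bundles defining $U^+$, and each of those costs at most $(1+\eta)W$. Hence
$$\mathrm{OPT}\le U^+\le e^{\eta d}\,\mathrm{OPT}.$$

Given a valid labeling, use the witnessing flows, multiplied by $\sigma$, as purchases. Consumer $i$ pays the prices $q^i$, and no neighbor offers less. Admissibility then gives affordability, approximate optimality and approximate clearing.

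For existence, take an exact equilibrium whose prices sum to one, and let $q^i$ be the cheapest prices available to $i$. Round $p$ and $q$ up to the price grid, obtaining $p'$ and $q'$. Multiply every purchase by $1-4\eta$ and round it up to a multiple of $\sigma$. Rounding prices preserves equalities and weak inequalities, so the resulting pairs are consistent. Sales lie between $(1-4\eta)e^i$ and $e^i$.

Fix a consumer, with old wealth $W\ge W_0$ and new wealth $W'$. A price $p$ is rounded to at most $(1+\eta)p+p_0$, and consumption of each good is at most $ne_+$. Therefore
$$W\le W'\le(1+2\eta)W,\qquad q'\cdot x\le(1+2\eta)W.$$
The new bundle satisfies $(1-4\eta)x_h\le x'_h\le(1-4\eta)x_h+\eta e_-$. Since $q'\le p'$,
$$q'\cdot x'\le(1-4\eta)(1+2\eta)W+\eta W'\le W'.$$

A bundle affordable at $(q',W')$ costs at most $(1+2\eta)W$ at prices $q$, so its utility is at most $e^{2\eta d}u_i(x)$. Also $x\le(1+5\eta)x'$. Thus $U^+\le e^{8\eta d}u_i(x')$, and the label is admissible. □

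### 8.2 From End-of-Line to a Sum Network

Put $b=\lceil S/t\rceil$ and $M=2^b$. Pad the instance with isolated vertices so that its vertex set is $\{0,\dots,M-1\}^t$. Modify the circuits so that $\mathrm{succ}(u)=u$ when $u$ has no outgoing edge, and likewise for pred. Their size is $O(tb)$.

We define a vector field on points $z=(\varphi,X)$, where $\varphi=(s,r)\in\mathbb R^2$ and $X=(X_1,X_2)\in\mathbb R^t\times\mathbb R^t$. As $\varphi$ travels once around a closed track, $X$ follows an edge $u\to v$ from $(u,u)$ through $(u,v)$ to $(v,v)$.

**The track.** Let $\bar\varphi$ be the point of $[-5,5]\times\{2\}$ nearest to $\varphi$. Put
$$\varrho=\max(1,|\varphi-\bar\varphi|),\qquad\omega=(\varphi-\bar\varphi)/\varrho.$$
The track is the curve $\varrho=2$. Let $\omega^\perp$ be $\omega$ turned counterclockwise by a right angle, padded with zeros in the $X$ coordinates.

The scalar functions below interpolate linearly between the stated values. Let $\iota(r)$ be $1$ for $r\le1$ and $0$ for $r\ge2$. Let $\chi_0$ be $1$ on $[-1,2]$ and $0$ outside $(-2,3)$. Let $\lambda_0$ be $1$ on $[2,3]$ and $0$ outside $(1,4)$. Set
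$$\chi=\chi_0(s)\iota(r),\qquad\lambda=1-\lambda_0(s)\iota(r).$$
Define three more functions by this table.

| $\rho$ | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|
| $\alpha$ | $1$ | $0$ | $-1$ | $0$ |
| $\beta$ | $1$ | $1$ | $0$ | $0$ |
| $\gamma$ | $0$ | $0$ | $0$ | $1$ |

**The field.** Let $u$ and $v$ be the vertices obtained by rounding $X_1$ and $X_2$ coordinatewise. Define two targets,
$$Y_1=\big(u,\ u+\lambda(\mathrm{succ}(u)-u)\big),\qquad Y_2=\big(v+\lambda(\mathrm{pred}(v)-v),\ v\big).$$
For $\ell=1,2$, put
$$\nu_\ell=\big((2-\varrho)\omega,\ Y_\ell-X\big),\qquad\rho_\ell=10\max\big(|2-\varrho|,\ \|Y_\ell-X\|_\infty\big),$$
$$\Phi_\ell=\alpha(\rho_\ell)\,\omega^\perp+\beta(\rho_\ell)\,\nu_\ell-\gamma(\rho_\ell)\,z.$$
The field is $\Phi=(1-\chi)\Phi_1+\chi\Phi_2$.

If $\rho_\ell\ge3$, then $\Phi_\ell=-z$. If $\rho_\ell<3$, then $|\omega|=1$ and $|\varphi|<9$. In that case either $\chi=0$ and $\lambda=1$, or $\varphi$ lies in the *window* $-2\le s\le4$, $|r|<0.3$. In the window, $\omega^\perp$ is the unit vector in the $s$ direction and $(2-\varrho)\omega=(0,-r)$.

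**Lemma 7.** *There is an absolute $\xi>0$ such that, whenever $\|\Phi(z)\|_\infty\le\xi$, one of $u,v$ solves the End-of-Line instance.*

*Proof.* Suppose neither does. All constants below are absolute.

*Case 1: $\Phi=\Phi_\ell$ for an index $\ell$ of positive weight.* If $\rho_\ell\le2$, then $\gamma=0$. Since $\omega^\perp$ is orthogonal to $\omega$, both $\alpha$ and $\beta\rho_\ell$ must be $O(\xi)$, which the table rules out. Hence $\rho_\ell>2$ and
$$\Phi=-(1-\gamma)\omega^\perp-\gamma z.$$

If $\rho_\ell\ge3$, then $z=O(\xi)$. Near the origin $\chi=1$ and $Y_2=0$, so $\ell=2$ and $\rho_2=O(\xi)$, a contradiction.

If $2<\rho_\ell<3$, then $|\varphi|<9$ forces $\gamma\ge1/11$. So $X=O(\xi)$, $u=v=0$, and $\varphi$ is within $O(\xi)$ of a nonpositive multiple of $\omega^\perp$. The target $Y_\ell$ is within $0.3$ of $X$, so it is not $(0,\mathrm{succ}(0))$. Hence $\varphi$ lies in the window, with $r=O(\xi)$ and $s\le O(\xi)$. There $\lambda=1$, so $\ell=2$ and $Y_2=0$. Again $\rho_2=O(\xi)$, a contradiction.

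*Case 2: $0<\chi<1$ and $\Phi_1\ne\Phi_2$.* Then $Y_1\ne Y_2$ and some $\rho_\ell<3$. So $\varphi$ lies in the window, $\lambda\in\{0,1\}$, and $Y_\ell=(u,v)$. If $\lambda=0$, this gives $u=v$ and $Y_1=Y_2$. Hence $\lambda=1$ and $-2<s<-1$.

If $\rho_1<3$, then $v=\mathrm{succ}(u)$. As $u$ is not a solution, $\mathrm{pred}(v)=u$, and again $Y_1=Y_2$. So $\rho_1\ge3>\rho_2$. Now $u=\mathrm{pred}(v)$ but $\mathrm{succ}(u)\ne v$. Thus $v$ has an outgoing edge and no incoming edge, which forces $u=v=0$.

It follows that $\nu_2=(0,-r,-X)$ and $-z=-s\omega^\perp+\nu_2$. Evaluate $\alpha,\beta,\gamma$ at $\rho_2$ and put $g=1-\chi+\chi\gamma$. Then
$$\Phi=(\chi\alpha-gs)\,\omega^\perp+(\chi\beta+g)\,\nu_2.$$
If $\rho_2\le1/2$, the first coefficient is at least $1/2$. Otherwise $\|\nu_2\|_\infty\ge1/20$, so $1-\chi$, $\beta$ and $\gamma$ are all $O(\xi)$. This forces $\rho_2=2+O(\xi)$, and the first coefficient is $-1+O(\xi)$. Both alternatives contradict $\|\Phi\|_\infty\le\xi$. □

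**The network.** The map $z\mapsto z+\Phi(z)$ takes values in the cube of radius $M+11$. Create a node for each coordinate of $z$, and let all arcs leaving it first truncate its value to $[-M-12,M+12]$. We compute the map to accuracy $\xi/2$ by an acyclic network and feed the result back to these nodes. For large $L$, the truncation is inactive in every solution, and Lemma 7 applies.

To evaluate succ or pred, sort the gates topologically and divide them into $O(t)$ consecutive groups of at most $b$ gates. Each group reads at most $2b$ bits from the inputs and earlier groups. Give the group one node, whose value is the integer formed by those bits. That integer is a sum of contributions, each a function of one input digit or one earlier group's node. The output digits are sums of the same kind.

These functions have tables of size at most $M^2$. Make them constant within $0.4$ of each integer in their range, and interpolate between. Small errors then disappear at each step. The construction has $O(t^2)$ arcs, and it is correct whenever the input coordinates are within $0.4$ of digits. Padding with zero functions makes the digraph depend only on $t$.

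The value $\rho_\ell$ is unchanged if its defining maximum also includes the distance of each coordinate of $X_\ell$ from $\{0,\dots,M-1\}$. We compute it in this form. If one of these distances exceeds $0.4$, then $\alpha=\beta=0$ and $\gamma=1$. The formula then returns the correct value $\Phi_\ell=-z$, whatever bounded values the rounding and the circuit produce.

The remaining computation consists of $O(t)$ sums, maxima, products and Lipschitz functions of one variable. Square roots and reciprocals are needed only for arguments at least $1$. We use
$$\max(x,y)=\tfrac12(x+y+|x-y|),\qquad xy=\tfrac14\big((x+y)^2-(x-y)^2\big).$$
All values are at most $(tM)^{O(1)}$. Apart from the maxima, in which errors only add, the computation has constant depth. So errors grow by a factor of at most $(tM)^{O(1)}$. Replace each function by a sufficiently fine piecewise linear interpolant, constant outside the relevant range. This gives a sum network of complexity $(tM)^{O(1)}$, constructible in time $(tM)^{O(1)}$, whose solutions solve the instance.

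### 8.3 Proof of Lemma 5

We transform the network of Section 8.2 in three steps. Identity functions are always truncated beyond the range of the signal they are meant to carry.

**Bounded degree.** Replace each node by a binary tree that adds its inputs, followed by a binary tree that copies the sum. Degrees are now at most three, and out-degrees at most two.

**Planarity.** Draw the digraph with a polynomial number of crossings. On each arc, apply its function before the first crossing and truncated identities afterward. We remove crossings by the classical device of adding and subtracting. Where signals $x$ and $y$ cross, use six nodes with values
$$x,\qquad y,\qquad s=x+y,\qquad s'=s,\qquad s'-x,\qquad s'-y.$$
This gadget is planar and respects the degree bounds. Set its internal truncations at three times the bound on the entering signals. Each signal then passes with error at most a constant multiple of the tolerance, whatever the value of the other.

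**Passivity.** Put a new node, called an *amplifier*, on every arc, and attach a leaf to it. The resulting undirected graph is $\Gamma_t$. In a subdivision $\Gamma$, orient the paths along the original arcs and toward the leaves. Every node other than an amplifier sends one quarter of its truncated value along each outgoing arc.

Suppose the amplifier on $e=u\to v$ is $a$ steps after $u$ and $a'$ steps before $v$. It sends $4^{a'-1}f_e(4^az)$ toward $v$, and the negative of this toward its leaf. Up to the errors at the nodes, $v$ therefore receives $f_e(z_u)$. Amplifier outputs are bounded, so the truncations in this step can be set high enough that they are never active.

The outgoing slopes sum to zero at an amplifier, and to a number in $[0,1/2]$ elsewhere. Finally, replace every function $f(z)$ by $f(Kz)/K$, with one common $K$ large enough that all values are at most $1/4$ in absolute value. This rescales solutions and preserves slopes, so the network is passive.

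Each original equation is simulated with one application of each of its functions and a number of linear steps depending only on $\Gamma$. Magnitudes, slopes and error amplification are therefore at most a constant depending on $\Gamma$ times an absolute power of $M$. Taking $L$ of this form, and large enough, proves the lemma. □

### 8.4 Bounded Exchange Width Without a Good Decomposition

For large even $g$, arrange the vertices in $g^2$ rows and $3g$ columns. Join consecutive vertices in each row. Take a cubic bipartite expander on the set of rows, split it into three perfect matchings, and place these in columns $g$, $2g$ and $3g$. Call all these edges *local*. Also join every two vertices whose columns differ by at least two.

Suppose the first vertex of an order $\pi$ lies in column $a$. Everyone outside columns $a-1,a,a+1$ chooses it. Within each of those three columns, all vertices that choose along a non-local edge choose the same vertex. After deleting four vertices, $F_\pi$ thus has only local edges, lying in five columns.

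For $k$ orders, deleting $4k$ vertices leaves local edges in at most $5k$ columns. If $g\ge5k$, each component meets at most one matching column, and so it is a tree. Hence $w_k\le4k+1$ for $g\ge5k$. Only finitely many members have smaller $g$, so every $w_k$ is bounded on the class.

Now take a decomposition of staircase width $\tau$. One of its sets $A$ contains between one third and two thirds of the first column. Between consecutive columns, the rows leaving $A$ give a crossing staircase, as do the rows entering it. So membership in $A$ changes along at most $6g\tau$ rows in total. In each matching column, the cut matching edges also give a crossing staircase, so there are at most $\tau$ of them.

The first column therefore defines a balanced cut of the expander with $O(g\tau)$ edges. Every balanced cut has $\Omega(g^2)$ edges, and hence $\tau=\Omega(g)$. □
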